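# THE LEVEL ERROR OF THE WILD BOOTSTRAP IN COMPARING NONPARAMETRIC AND PARAMETRIC REGRESSION FITS

Claude

*Autonomous unpublished manuscript*

The integrated squared distance between a kernel estimate and a parametric fit is usually calibrated by the wild bootstrap. We expand the level of this test for smooth least squares models in $d$ regressors, heteroscedastic errors with all moments, and nonrandom bandwidths with $n^\gamma\le h^{-d}\le n^{1-\gamma}$. For the scheme of Härdle and Mammen and $h\asymp n^{-1/(d+4)}$, under smoothness and boundary conditions and unless an explicit constant vanishes, the level error has exact order $n^{-(8-d)/(2d+8)}$ for $d\le7$ and does not tend to zero for $d\ge8$. Random signs on the parametric residuals give the error $O(n^{\eta-1}h^{-d/2})$ for every $\eta>0$ and every $d$. Under Cramér's condition we find the leading term and remove it. The corrected test has level error $O(n^{\eta-1})$ and the same local power.

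*AMS subject classifications.* Primary 62G09; secondary 62G10, 62E20.

*Key words and phrases.* Kernel estimate, wild bootstrap, goodness-of-fit test, Edgeworth expansion.

## 1. Motivation.

A parametric regression model can be checked by measuring its distance from a kernel estimate. Härdle and Mammen (1993) took the integrated squared distance $T_n$ and obtained critical values from the wild bootstrap of Wu (1986). Their main result, Theorem 2, states that the bootstrap distribution has the same normal approximation as $T_n$. This does not explain why one should resample, since the normal approximation is itself consistent. Yet in their simulations it is poor and the bootstrap is good. Here we calculate how far the level of the bootstrap test is from its nominal value.

We treat smooth models fitted by least squares. The errors have all moments and may be heteroscedastic and skewed. The bandwidth $h$ is nonrandom, with $n^\gamma\le h^{-d}\le n^{1-\gamma}$ for $n$ observations and $d$ regressors.

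The answer depends on how one resamples. The original scheme misplaces the diverging mean of $T_n$. Its consistency was stated for every $d$ and proved for $d=1$, and we show that it can fail for $d\ge8$. With random signs on the parametric residuals, the error is at most of order $1/(nh^{d/2})$, up to a factor $n^\eta$. Under Cramér's condition we identify the term of this order. Subtracting an estimate of it leaves an error $O(n^{\eta-1})$, with an exponent free of $d$ and $h$.

The resampling schemes are not new. Random signs appear in Liu (1988) and were advocated by Davidson and Flachaire (2008). Zheng (1996) and Li and Wang (1998) avoided the diverging mean by deleting diagonal terms. The latter resampled parametric residuals and showed that the bootstrap improves on the normal approximation.

The closest higher order results are those of Fan and Linton (2003) and Gao and Gijbels (2008). Fan and Linton justified an Edgeworth approximation, to an order close to $1/n$, for a smoothing-based statistic and used it to correct normal critical values. Gao and Gijbels expanded size and power to the order $h^{d/2}$ of the skewness, with the aim of choosing $h$. Related approximations for $U$-statistics with kernels depending on $n$ are due to Cattaneo, Farrell, Jansson and Masini (2023) and Imai and Koike (2025). Molnár and Madari (2026) proved first order validity of sign changes for quadratic statistics of fixed rank. Tan and Zhu (2019) found a failure of the wild bootstrap for a different test when $d\to\infty$.

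An expansion of the statistic alone does not give the level of a bootstrap test. The critical value fluctuates by much more than the error we wish to find, and it is correlated with the statistic. To our knowledge, the exact level errors below, the threshold $d=8$ and the bound for the corrected test are new.

Sections 2 and 3 fix the setting. Section 4 treats the bootstrap distribution and the power, and Section 5 contains the main results. Their constants are evaluated in Section 6. Section 7 contains the proofs.

## 2. What does the bootstrap have to imitate?

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with $Y_i=m(X_i)+\varepsilon_i$ and $E(\varepsilon_i|X_i)=0$. The conditional second and third moments of $\varepsilon_i$ are $\sigma_i^2=\sigma^2(X_i)$ and $\mu_i=\mu(X_i)$. The hypothesis is $m\in\{m_\theta:\theta\in\Theta\}$. The estimate $\hat\theta$ minimizes $\sum w(X_i)(Y_i-m_\theta(X_i))^2$, and $\hat\varepsilon_i=Y_i-m_{\hat\theta}(X_i)$. With $K_h=h^{-d}K(\cdot/h)$, put

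$$W_j(x)=\frac{K_h(x-X_j)}{\sum_lK_h(x-X_l)},\qquad \hat m_h=\sum_jW_jY_j,\qquad \mathscr K_{h,n}v=\sum_jW_j\,v(X_j).$$

The test statistic is

$$T_n=nh^{d/2}\int(\hat m_h-\mathscr K_{h,n}m_{\hat\theta})^2\pi=\hat\varepsilon^TA\hat\varepsilon,\qquad a_{ij}=nh^{d/2}\int W_iW_j\pi .$$

A bootstrap sample is $Y_i^*=m_{\hat\theta}(X_i)+\zeta_ir_i$, where the $r_i$ are residuals and the $\zeta_i$ are i.i.d. and independent of the data. The statistic $T^*$ is computed from this sample, with $\theta$ estimated anew. We compare two schemes.

1. The *original scheme* uses $r_i=\tilde\varepsilon_i=Y_i-\hat m_h(X_i)$ and the two-point law with $E\zeta=0$, $E\zeta^2=E\zeta^3=1$.
2. The *sign scheme* uses $r_i=\hat\varepsilon_i$ and $\zeta=\pm1$ with equal probabilities.

Fix $\alpha\in(0,1)$. The $(1-\alpha)$ quantiles of $T^*$ given the data are $\hat t^W_\alpha$ and $\hat t^S_\alpha$, respectively. These are exact quantiles; Monte Carlo error is not considered. We write $P_X$ for probability given the design and $P^*$ for probability given the data. Further, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $z=\Phi^{-1}(1-\alpha)$.

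Let $g_\theta=\partial m_\theta/\partial\theta$ and $\Gamma_{n,\theta}=n^{-1}\sum(wg_\theta g_\theta^T)(X_i)$. Define

$$(H_\theta)_{ij}=n^{-1}g_\theta(X_i)^T\Gamma_{n,\theta}^{-1}g_\theta(X_j)w(X_j),\qquad M_\theta=I-H_\theta,\qquad B_\theta=M_\theta^TAM_\theta .$$

Let $\Lambda_\theta$ be the diagonal part of $B_\theta$, and $N_\theta=M_\theta^T\Lambda_\theta M_\theta-\Lambda_\theta$. We omit the subscript at the true value $\theta_0$ and use a hat at $\hat\theta$. On the hypothesis $T_n$ is close to $\varepsilon^TB\varepsilon$, where $B=(b_{ij})$. The level is governed by

$$V_n=2\sum_{i\ne j}b_{ij}^2\sigma_i^2\sigma_j^2,\qquad \kappa_n=4\sum_{i\ne j}b_{ij}^3\mu_i\mu_j,$$

$$\beta_n=\sum_iN_{ii}\sigma_i^2,\qquad \delta_n=\sum_ib_{ii}(E_X\tilde\varepsilon_i^2-\sigma_i^2).$$

The last two measure how much the parametric and the kernel residuals displace the mean.

## 3. Assumptions.

We begin with the observations.

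(A1). $X_i$ has a continuous positive density $f$ on $[0,1]^d$. The function $\pi\ge0$ is continuous on this cube and not identically zero. Integrals in $x$ are taken over the cube.

(A2). $\inf_x\sigma^2(x)>0$, and $\sup_xE(|\varepsilon_i|^p|X_i=x)<\infty$ for every $p$.

For the model and the smoother we require the following.

(P1). $\Theta\subset\mathbb R^k$ is compact and convex, with $\theta_0$ in its interior. The functions $w\ge0$, $m_\theta(x)$ and the $\theta$-derivatives of $m_\theta(x)$ up to order four are bounded. For some $c>0$ and all $\theta,\vartheta\in\Theta$,

$$\int(m_\theta-m_\vartheta)^2wf\ge c|\theta-\vartheta|^2 .$$

(K1). $K\ge0$ is symmetric, Lipschitz and compactly supported, with $\int K=1$ and $K(0)>0$.

(K2). $h$ is nonrandom and $n^\gamma\le h^{-d}\le n^{1-\gamma}$ for some $\gamma>0$.

We call these five conditions the *basic assumptions*. Compared with Härdle and Mammen (1993), they allow many more bandwidths and need less smoothness in $x$. They are narrower in three respects: $K$ is nonnegative, the moment bounds are conditional, and (P1) specifies the estimator instead of postulating its first order expansion. The sharpest results also need Cramér's condition.

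(C). For every $s_0>0$, $\ \sup_x\sup_{|s|\ge s_0}|E(e^{\mathrm is\varepsilon_i}|X_i=x)|<1$.

Under (A2), this holds if the errors have uniformly bounded conditional densities.

Put $\nu_n=1/(nh^{d/2})$. Let $\tau_n=1/n$ if (C) holds and $\tau_n=\nu_n$ otherwise. Let $\mathscr I=\{i:w(X_i)+a_{ii}>0\}$ index the observations that enter $T_n$, and put

$$\psi_i=m(X_i)-\mathscr K_{h,n}m(X_i),\qquad \omega_n=(nh^d)^{-1}+\max_{i\in\mathscr I}\psi_i^2 .$$

Throughout, $\eta>0$ is arbitrary. The $O$-terms in the theorems are uniform over a set $\mathscr X_n$ of designs, specified in Section 7, whose complement has probability $O(n^{-q})$ for every $q$. On this set $V_n$ is bounded away from $0$ and $\infty$, and $\beta_n,\kappa_n=O(\nu_n)$.

## 4. The bootstrap distribution and the power.

The first proposition gives a rate for the bootstrap approximation and shows the displacement in the original scheme.

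**PROPOSITION 1.** *Make the basic assumptions and let $m=m_{\theta_0}$. For the sign scheme,*

$$\sup_x|P^*(T^*\le x)-P_X(T_n\le x)|=O_p\big(n^\eta(nh^d)^{-1/2}\big).$$

*If $m$ is Lipschitz, then for the original scheme*

$$\sup_x|P^*(T^*\le x+\delta_n)-P_X(T_n\le x)|=O_p\big(n^\eta\{(nh^d)^{-1/2}+\omega_n\}\big).$$

The term $(nh^d)^{-1/2}$ comes from $\sum b_{ii}\varepsilon_i^2$. This sum occurs both in $T_n$ and in the critical value, so the test can be much more accurate than the distribution estimate.

The sign scheme has the local power that Härdle and Mammen found for $T_n$.

**PROPOSITION 2.** *Make the basic assumptions. Let $m=m_{\theta_0}+n^{-1/2}h^{-d/4}\Delta_n$, where $\Delta_n$ is uniformly bounded and $\int\Delta_ng_{\theta_0}wf=0$. Then*

$$P_X(T_n>\hat t^S_\alpha)=\Phi\Big(V_n^{-1/2}\int(\mathscr K_{h,n}\Delta_n)^2\pi-z\Big)+o_p(1).$$

## 5. How to bootstrap accurately.

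We start with the original scheme.

**THEOREM 1.** *Make the basic assumptions and let $m=m_{\theta_0}$ be Lipschitz. Then*

$$P_X(T_n>\hat t^W_\alpha)=1-\Phi\big(z+\delta_n/\sqrt{V_n}\big)+O(n^\eta\omega_n).$$

Squared kernel residuals have a bias of order $\omega_n$. In $\delta_n$ this bias is multiplied by $\sum b_{ii}\asymp h^{-d/2}$, and the product need not be small. Squared parametric residuals have a bias of order $1/n$ only. Moreover, random signs leave the diagonal of the quadratic form unchanged.

**THEOREM 2.** *Make the basic assumptions and let $m=m_{\theta_0}$. Then*

$$P_X(T_n>\hat t^S_\alpha)=\alpha-\frac{\varphi(z)}{\sqrt{V_n}}\Big\{\beta_n+\frac{(2z^2+1)\kappa_n}{6V_n}\Big\}+O(n^\eta\tau_n).$$

*In particular, $P(T_n>\hat t_\alpha^S)=\alpha+O(n^\eta/(nh^{d/2}))$, whether or not (C) holds.*

There is no term of order $h^{d/2}$, $(nh^d)^{-1/2}$ or $n^{-1/2}$, although the signs do not imitate the skewness of the errors. The polynomial $2z^2+1$ is that of Student's statistic [Hall (1992)], with the products $b_{ij}\varepsilon_i\varepsilon_j$ in the role of the observations.

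Both terms in braces can be estimated. Put

$$\hat V=2\sum_{i\ne j}\hat b_{ij}^2\hat\varepsilon_i^2\hat\varepsilon_j^2,\qquad \hat\kappa=4\sum_{i\ne j}\hat b_{ij}^3\hat\varepsilon_i^3\hat\varepsilon_j^3,\qquad \hat\beta=\sum_i\hat N_{ii}\hat\varepsilon_i^2,$$

$$\hat t^C_\alpha=\hat t^S_\alpha-\hat\beta-\frac{(2z^2+1)\hat\kappa}{6\hat V}.$$

This needs no further smoothing and no second round of resampling.

**THEOREM 3.** *Make the basic assumptions, assume (C) and let $m=m_{\theta_0}$. Then*

$$P_X(T_n>\hat t^C_\alpha)=\alpha+O(n^{\eta-1}),$$

*and the same holds unconditionally. Furthermore, Proposition 2 holds with $\hat t^C_\alpha$ in place of $\hat t_\alpha^S$.*

We do not claim that $1/n$ is the best rate that any correction can attain.

## 6. Constants and examples.

Write $K^{(2)}=K*K$, $g=g_{\theta_0}$, $\Gamma=\int gg^Twf$ and $\Omega=\int gg^Tw^2\sigma^2f$. Put

$$V=2\int(K^{(2)})^2\int\frac{\sigma^4\pi^2}{f^2},\qquad \kappa=4\int(K^{(2)})^3\int\frac{\mu^2\pi^3}{f^4},$$

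$$\beta=K^{(2)}(0)\int\big(g^T\Gamma^{-1}\Omega\Gamma^{-1}g-2w\sigma^2g^T\Gamma^{-1}g\big)\frac\pi f .$$

**COROLLARY.** *Make the basic assumptions, let $m=m_{\theta_0}$, and let $\sigma^2(\cdot)$ and $\mu(\cdot)$ be continuous.*

(a) *Under (C),*

$$nh^{d/2}\{P(T_n>\hat t^S_\alpha)-\alpha\}\to-\frac{\varphi(z)}{\sqrt V}\Big\{\beta+\frac{(2z^2+1)\kappa}{6V}\Big\}.$$

(b) *Let $h=h_0n^{-1/(d+4)}$, and let $f$ and $m$ be twice continuously differentiable. Suppose that $m$ is constant, or that $\pi$ and $w$ vanish near the boundary. Put*

$$\bar\psi=\frac12\int\Big\{u^Tm''u+\frac{2(u^Tm')(u^Tf')}{f}\Big\}K(u)\,du,$$

$$\delta=K^{(2)}(0)\int\Big\{\frac{K^{(2)}(0)-2K(0)}{h_0^{d+4}}\,\frac{\sigma^2}{f}+\bar\psi^2\Big\}\frac\pi f .$$

*For $d\le7$,*

$$h^{d/2-4}\{P(T_n>\hat t^W_\alpha)-\alpha\}\to-\varphi(z)\delta/\sqrt V .$$

*For $d=8$ the level tends to $1-\Phi(z+\delta/\sqrt V)$. For $d\ge9$ it tends to $1$ if $\delta<0$ and to $0$ if $\delta>0$.*

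As an example, take a uniform design, $\pi=w=1$ and i.i.d. errors of variance one. Then $\beta=-kK^{(2)}(0)$ and $\kappa=4\mu^2\int(K^{(2)})^3$. So estimation makes the sign test liberal, and skewness makes it conservative.

Now let the errors be normal, the model consist of constants, and $K$ be smooth with its maximum at $0$. Then $K^{(2)}(0)\le K(0)$, and hence $\delta<0$. All conditions of Härdle and Mammen (1993) hold, but for $d\ge9$ their test rejects the true hypothesis with probability tending to one. Their consistency statement therefore needs a restriction on $d$.

TABLE 1. *Exponent $a$ of the level error $n^{-a}$ for $h\asymp n^{-1/(d+4)}$, under the conditions of the Corollary and with nonzero constants. The last row is an upper bound on the error.*

| | $d=1$ | $d=2$ | $d=4$ | $d=8$ |
|---|---|---|---|---|
| Original scheme | 7/10 | 1/2 | 1/4 | 0 |
| Sign scheme | 9/10 | 5/6 | 3/4 | 2/3 |
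| Corrected test | $1-\eta$ | $1-\eta$ | $1-\eta$ | $1-\eta$ |

## 7. Proofs.

We use Lindeberg's replacement method [see Chatterjee (2006)] twice in succession. Large frequencies are handled by the symmetrization of Götze (1979), applied to thinned index sets in the spirit of Bentkus and Götze (1996).

Put $D=h^{-d}$ and $\nu=\nu_n$. Then

$$\nu D^{-1/2}=1/n,\qquad n\nu^2=D/n,\qquad 1/n\le\nu\le n^{-(1+\gamma)/2}.$$

A sequence is *negligible* if it is $O(n^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. Following Erdős, Knowles and Yau (2013), we write $U\prec a$ or $U=O_\prec(a)$ if $|U|\le n^\eta a$ w.o.p. for each $\eta>0$, uniformly in suppressed indices. For the polynomials in the errors that occur below, this is equivalent to $\|U\|_p\prec a$ for all $p$.

Let $\mathscr X_n$ be the set of designs for which $n^{-1}\sum K_h(x-X_i)\ge c$ on the cube, every ball of radius $h$ contains at most $Cnh^d$ points, and

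$$n^{-1}\sum w(X_i)(m_\theta-m_\vartheta)^2(X_i)\ge c|\theta-\vartheta|^2\quad\text{for all }\theta,\vartheta.\tag{7.1}$$

These properties hold w.o.p., by Bernstein's inequality on fine grids. For (7.1), apply it to the Gram matrices of $\int_0^1g_{\vartheta+s(\theta-\vartheta)}\,ds$. We fix a design in $\mathscr X_n$ and drop the subscript $X$.

Let $\mathscr B$ be the class of matrices with entries $O(\nu)$ and absolute row and column sums $O(D^{-1/2})$. Such a matrix has operator norm $O(D^{-1/2})$, rows of length $O(n^{-1/2})$ and Frobenius norm $\|\cdot\|_F=O(1)$.

We have $A\in\mathscr B$, because $0\le W_i\le CD/n$, $W_i$ is supported in a ball of radius $Ch$, and $\sum W_i=1$. By (7.1), $H_\theta$ and its first two $\theta$-derivatives have entries $O(1/n)$ near $\theta_0$. Hence $B_\theta-A$ and its first two derivatives have entries $O(n^{-1}D^{-1/2})$, and $B_\theta\in\mathscr B$. Also $N_\theta$ and its first derivatives have entries $O(\nu/n)$.

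The entries of $A$ sum to $nh^{d/2}\int\pi$, and at most $Cn^2h^d$ of them are nonzero. By the Cauchy–Schwarz inequality, $\|A\|_F\ge c$. The diagonal of $A$ and the matrix $B-A$ have Frobenius norm $o(1)$, so $V_n\asymp1$. Except in the proof of the Corollary, we rescale $\pi$ so that $V_n=1$. This does not change the tests.

We call a vector $u$ *admissible* if its coordinates are independent and centered, with $v_i=Eu_i^2\prec1$ and $\|u_i\|_p\prec v_i^{1/2}$ for all $p$. The first lemma is a moment form of the inequality of Efron and Stein (1981).

**LEMMA 1.** *Let $U$ be a function of independent variables $u_j$, and let $E_j$ integrate out $u_j$. For $p\ge2$,*

$$\|U-EU\|_p^2\le C_p\sum_j\|(1-E_j)U\|_p^2,$$

$$\Big\|U-EU-\sum_j\{E(U|u_j)-EU\}\Big\|_p^2\le C_p\sum_{j<l}\|(1-E_j)(1-E_l)U\|_p^2 .$$

PROOF. Martingale differences satisfy $\|\sum d_l\|_p^2\le C_p\sum\|d_l\|_p^2$ [Burkholder (1973) and Minkowski's inequality]. For the first claim take $d_l=E[(1-E_l)U|u_1,\dots,u_l]$. For the second, apply the inequality first over $l$ and then over $j$ to

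$$d_l-E(d_l|u_l)=\sum_{j<l}E[(1-E_j)(1-E_l)U\,|\,u_1,\dots,u_j,u_l].\qquad\square$$

In particular, for admissible $u$, a nonrandom vector $a$ and a nonrandom matrix $R$,

$$a^Tu\prec|a|,\qquad u^TRu-Eu^TRu\prec\|R\|_F.\tag{7.2}$$

Below, $Z$ denotes a vector of a fixed number of sums $n^{-1/2}\sum c_ju_j$ with bounded nonrandom $c_j$.

**LEMMA 2.** *Let $Y_i=m_\vartheta(X_i)+u_i$, with $u$ admissible and $\vartheta\to\theta_0$. There are quadratic forms $\mathscr Q_i$ and a cubic form $\mathscr C$, with bounded coefficients, such that*

$$\hat\theta-\vartheta=n^{-1}\Gamma_{n,\vartheta}^{-1}\sum(wg_\vartheta)(X_j)u_j+O_\prec(1/n),\tag{7.3}$$

$$\hat\varepsilon_i=(M_\vartheta u)_i+n^{-1}\mathscr Q_i(Z)+O_\prec(n^{-3/2}),\tag{7.4}$$

$$T_n=u^TB_\vartheta u+n^{-1/2}\mathscr C(Z)+O_\prec(1/n).\tag{7.5}$$

PROOF. Since $\hat\theta$ is a minimizer, (7.1) gives

$$c|\hat\theta-\vartheta|\le2\sup_\theta\Big|n^{-1}\sum(wg_\theta)(X_i)u_i\Big| .$$

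The right side is $\prec n^{-1/2}$, by (7.2) on a grid of mesh $1/n$. So $\hat\theta$ solves the normal equations w.o.p. With $\dot g$ the $\theta$-derivative of $g$, Taylor expansion of these equations gives

$$\Gamma_{n,\vartheta}(\hat\theta-\vartheta)=n^{-1}\sum(wg_\vartheta)(X_i)u_i+n^{-1}\sum(w\dot g_\vartheta)(X_i)u_i\,(\hat\theta-\vartheta)+\mathscr Q(\hat\theta-\vartheta)+O_\prec(n^{-3/2}),$$

where $\mathscr Q$ is a vector of quadratic forms with bounded coefficients. This proves (7.3). Inserting (7.3) on the right and expanding $m_{\hat\theta}$ to second order gives (7.4).

Now insert (7.4) in $\hat\varepsilon^TA\hat\varepsilon$. Since $|AM_\vartheta u|\prec1$, we get $u^TB_\vartheta u+2n^{-1}\sum_i\mathscr Q_i(Z)(AM_\vartheta u)_i+O_\prec(1/n)$. The absolute column sums of $AM_\vartheta$ are bounded, so the middle term has the stated form after $Z$ is enlarged. $\square$

For symmetric $B\in\mathscr B$, let $B^\circ$ be its off-diagonal part, and put

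$$Q(u)=u^TB^\circ u,\qquad F_s(v)=\operatorname{tr}(B^\circ\operatorname{diag}v)^s,\qquad V=2F_2(v).$$

Let $y_i\sim N(0,v_i)$ be independent. Let $G$ and $\Psi$ be the distribution function and the characteristic function of $Q(y)$.

**LEMMA 3.** *Suppose that $0\le v_i\prec1$ and $V\to1$.*

(a) *$\Psi(t)=O((1+|t|)^{-j})$ for each $j$. The function $G$ and each of its derivatives are bounded, and they differ from those of $\Phi(x/\sqrt V)$ by $O_\prec(D^{-1/2})$.*

(b) *There is an $s_1$, depending only on $\gamma$, with the following property. If $(\tilde B,\tilde v)$ is a second such pair and $\Xi_s=\tilde F_s(\tilde v)-F_s(v)=O(n^{-c})$ for $2\le s\le s_1$, then uniformly*

$$\tilde G=G+\sum_{s=2}^{s_1}\frac{(-2)^s}{2s}\,\Xi_sG^{(s)}+O_\prec\big(\max_s\Xi_s^2+1/n\big).$$

PROOF. The eigenvalues $\lambda_l$ of $B^\circ\operatorname{diag}v$ are real. They satisfy $\sum\lambda_l=0$, $\sum\lambda_l^2=V/2$ and $\max|\lambda_l|\prec D^{-1/2}$, and $\Psi(t)=\prod(1-2\mathrm it\lambda_l)^{-1/2}$.

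Once $\max\lambda_l^2\le1/(4j)$ and $V\ge1/2$, concavity of the logarithm gives $|\Psi(t)|\le(1+t^2/j)^{-j/4}$. For $|t|\le n^{\gamma/4}$ and $s_1\ge1+5/\gamma$,

$$\log\Psi(t)=\sum_{s=2}^{s_1}\frac{(2\mathrm it)^s}{2s}F_s(v)+O(t^2/n),\qquad F_s(v)\prec D^{-(s-2)/2}.$$

Use this expansion for $|t|\le n^\eta$ and the previous bound for larger $|t|$. Both claims follow by Fourier inversion, since $\eta$ can be arbitrarily small. $\square$

The next lemma is the main step. It covers both the test statistic and the random part of the critical value.

**LEMMA 4.** *Let $u$ be admissible, let $B\in\mathscr B$ be symmetric and let $V\to1$. Put $\xi_i=u_i^2-v_i$, $\mu_i=Eu_i^3$ and*

$$S=Q(u)+n^{-1/2}\mathscr C(Z)+\sum_i\ell_i(u_i)+\sum_{i\ne j}c_{ij}\xi_i\xi_j .$$

*Suppose that $E\ell_i=0$ and $\|\ell_i\|_p\prec\lambda$ for all $p$, where $1/n\le\lambda\le\nu$. Suppose also that $(c_{ij}/\nu)$ is a symmetric matrix in $\mathscr B$. Put $\kappa=4\sum_{i\ne j}b_{ij}^3\mu_i\mu_j$ and $\chi=2\sum_{i\ne j}c_{ij}b_{ij}\mu_i\mu_j$. Then $\kappa,\chi\prec\nu$ and, uniformly in $x$,*

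$$P(S\le x)=G(x)-\frac\kappa6G'''(x)+\chi G''(x)+O_\prec(n\lambda^2+\nu).$$

*If $u=\varepsilon$ and (C) holds, the remainder is $O_\prec(n\lambda^2)$.*

PROOF. The bounds on $\kappa$ and $\chi$ follow from $\sum b_{ij}^2+\sum|c_{ij}|=O(1)$. Fix a small $\eta>0$. Let $\lesssim$ denote a bound up to a factor $O(n^{C\eta})$, with $C$ free of $\eta$. We prove three statements:

$$\big|Ee^{\mathrm itS}-\Psi(t)\{1+(\mathrm it)^3\kappa/6+(\mathrm it)^2\chi\}\big|\lesssim n\lambda^2\quad\text{for }|t|\le n^\eta;\tag{7.6}$$

$$Ee^{\mathrm itS}\text{ is negligible for }n^\eta\le|t|\le n^{-\eta}/\nu;\tag{7.7}$$

$$Ee^{\mathrm itS}\text{ is negligible for }n^{1/2}\le|t|\le n^{1-\eta},\text{ if }u=\varepsilon\text{ and (C) holds}.\tag{7.8}$$

Esseen's inequality [Feller (1971), Section XVI.3] bounds the uniform distance between a distribution function and an approximation with bounded derivative. The bound is $C\int_{-T}^T|\text{difference of the transforms}|\,dt/|t|+C/T$. For $|t|\le n^{-2}$ the difference is $\lesssim|t|$, because $E|S|\prec1$. So (7.6)–(7.8) and Lemma 3(a) give the lemma, with $T=n^{-\eta}/\nu$ or $T=n^{1-\eta}$.

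PROOF OF (7.6). Put $\mathscr E=e^{\mathrm itQ}$ and $L_i=\partial_iQ=2\sum_{j\ne i}b_{ij}u_j$, which does not involve $u_i$. Let $u^{j}=(u_1,\dots,u_{j-1},0,y_{j+1},\dots,y_n)$. Replacing one coordinate at a time gives

$$EU(u)-EU(y)=\sum_j\frac{\mu_j}6E\,\partial_j^3U(u^j)+\text{remainder}.\tag{7.9}$$

The remainder is $\prec\sum_j\sup\|\partial_j^4U\|_2$. The supremum is over the points obtained by putting a fraction of $u_j$ or $y_j$ in place $j$ of $u^j$. Likewise, the whole left side is $\prec\sum_j\sup\|\partial_j^3U\|_2$. At all these points $L_i\prec n^{-1/2}$ and $Z\prec1$.

We use two consequences. First, $E\mathscr E$ differs from $\Psi$ by $\lesssim n^{-1/2}$ at any hybrid of $u$ and $y$, also when two coordinates are set to zero. Second, $EU(y)=0$ for every odd $U$, and $\mathscr E$ is even.

Apply (7.9) to $U=\mathscr E$. Up to terms $\lesssim1/n$,

$$E\mathscr E-\Psi=\frac{(\mathrm it)^3}6\sum_i\mu_iE[L_i^3\mathscr E](u^i).$$

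The function $L_i^3\mathscr E$ is odd. Apply (7.9) to it in the coordinates $j<i$. Its derivative $\partial_j^s$ is a linear combination of the terms

$$b_{ij}^aL_i^{3-a}(tL_j)^{s-a}\mathscr E\lesssim|b_{ij}|^an^{a-(s+3)/2},\qquad 0\le a\le3 .$$

Now $\sum_{i\ne j}|b_{ij}|^a$ is $O(n^{2-a})$ for $a\le2$ and $O(\nu)$ for $a=3$. Hence for $s=3,4$ all terms sum to $\lesssim1/n$, except the one with $s=a=3$. That term is $48b_{ij}^3\mathscr E$. In it we may replace $E\mathscr E$ by $\Psi$, at a total cost $\lesssim\nu n^{-1/2}\le1/n$. Thus

$$\big|E\mathscr E-\Psi\{1+(\mathrm it)^3\kappa/6\}\big|\lesssim1/n .$$

By Lemma 1, $S-Q\prec n^{1/2}\lambda$. So $Ee^{\mathrm itS}=E\mathscr E+\mathrm itE[(S-Q)\mathscr E]$ up to $\lesssim n\lambda^2$. We treat the three parts of $S-Q$ in turn.

The function $\mathscr C(Z)\mathscr E$ is odd, and its third derivatives $\partial_j^3$ are $\lesssim n^{-3/2}$. Hence $n^{-1/2}E[\mathscr C(Z)\mathscr E]\lesssim1/n$.

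Let $\mathscr E_i$ be $\mathscr E$ with $u_i=0$. Expanding $\mathscr E=\mathscr E_ie^{\mathrm itu_iL_i}$ gives

$$E[\ell_i\mathscr E]=\mathrm itE[\ell_iu_i]\,E[L_i\mathscr E_i]$$

up to $\lesssim\lambda/n$. The function $L_i\mathscr E_i$ is odd, so $E[L_i\mathscr E_i]\lesssim\sum_j(n^{-2}+|b_{ij}|/n)\lesssim1/n$. Hence $\sum_iE[\ell_i\mathscr E]\lesssim\lambda\le n\lambda^2$.

Finally, let $\mathscr E_{ij}$ be $\mathscr E$ with $u_i=u_j=0$. The part of $Q$ that involves $u_i$ or $u_j$ is $\prec n^{-1/2}$, and only its term $2b_{ij}u_iu_j$ involves both. Expansion to first order gives

$$E[\xi_i\xi_j\mathscr E]=2\mathrm itb_{ij}\mu_i\mu_jE\mathscr E_{ij}$$

up to $\lesssim1/n$. Summing with the weights $c_{ij}$ gives $\mathrm it\chi\Psi$, up to $\lesssim1/n$. This proves (7.6).

PROOF OF (7.7). We first remove the cubic term. Multiply $\exp(\mathrm itn^{-1/2}\mathscr C(x))$ by a smooth cutoff that equals $1$ for $|x|\le n$ and $0$ for $|x|\ge2n$. For $|t|\le n$, the product is a Fourier integral $\int e^{\mathrm is^Tx}\,d\varsigma(s)$ with total variation at most $n^C$. We have $|Z|\le n$ w.o.p., and $s^TZ$ is additive in the $u_i$. So it suffices to obtain a negligible bound for $\mathscr C=0$ that does not depend on the additive part of $S$.

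Let $J\subset\{1,\dots,n\}$, and let $u'$ be an independent copy of $u$. Apply the Cauchy–Schwarz inequality to the integration over $(u_i)_{i\notin J}$. This gives $|Ee^{\mathrm itS}|^2\le E\Pi$, where

$$\Pi=\prod_{i\notin J}\big|E_i\exp\{\mathrm it(u_iR_i+\xi_iR_i')\}\big|,\tag{7.10}$$

$$R_i=2\sum_{j\in J}b_{ij}(u_j-u_j'),\qquad R_i'=2\sum_{j\in J}c_{ij}(\xi_j-\xi_j').$$

We have $R_i'\prec\nu n^{-1/2}$. Recall that $1-|Ee^{\mathrm iU}|^2=2E\sin^2((U-U')/2)$ for an independent copy $U'$, and that

$$\sin^2(a+b)\ge\tfrac12\sin^2a-b^2.\tag{7.11}$$

With $\phi_i$ the characteristic function of $u_i$, these facts yield

$$-\log\Pi\ge\tfrac14\sum_{i\notin J}\{1-|\phi_i(tR_i)|^2\}-O_\prec(t^2\nu^2).\tag{7.12}$$

Given $\rho\in[D/n,1/2]$, there is a set $J$ with

$$\max_i\sum_{j\in J}|b_{ij}|\prec\rho D^{-1/2},\qquad \sum_{i\notin J,\,j\in J}b_{ij}^2v_iv_j\ge\rho V/5 .$$

To see this, include each index independently with probability $\rho$. The first property holds w.o.p. by Bernstein's inequality, since $|b_{ij}|\le C\rho D^{-1/2}$. The second sum is at most $V$ and has mean at least $\rho V/4$. So some outcome has both properties.

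For this $J$, the block $(b_{ij})_{i\notin J,\,j\in J}$ has rows of length $\prec(\rho/n)^{1/2}$, Frobenius norm $\prec\rho^{1/2}$ and operator norm $\prec(\rho/D)^{1/2}$. Thus $\sum_{i\notin J}v_iR_i^2$ has mean at least $\rho$ and, by (7.2), fluctuation $\prec\rho D^{-1/2}$. Consequently

$$R_i\prec(\rho/n)^{1/2},\qquad \sum_{i\notin J}v_iR_i^2\ge\rho/2\quad\text{w.o.p.}\tag{7.13}$$

For $t$ as in (7.7), take $\rho=\min(1/2,n^{1-2\eta}/t^2)$, which is at least $D/n$. Then $|tR_i|\le n^{-\eta/2}$ w.o.p. For such arguments, admissibility gives $1-|\phi_i(s)|^2\ge v_is^2/2$. So w.o.p. $-\log\Pi\ge t^2\rho/16-1\ge n^\eta$. This proves (7.7).

PROOF OF (7.8). By (A2) and (C), $1-|\phi_i(s)|^2\ge c\min(s^2,1)$ for all $s$. Take $\rho=1/2$. By (7.13), for $|t|\ge n^{1/2}$ and w.o.p.,

$$\sum_{i\notin J}\min(t^2R_i^2,1)\ge\min\big(t^2,1/\max R_i^2\big)\sum_{i\notin J}R_i^2\ge n^{1-\eta}.\tag{7.14}$$

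Since $t^2\nu^2\le n^{1-2\eta}$, the claim follows from (7.12). $\square$

We turn to the critical value. From now on $B=B_{\theta_0}$, $G$ belongs to the pair $(B,(\sigma_i^2))$ and $\xi_i=\varepsilon_i^2-\sigma_i^2$. The symbols $\hat F_s$ and $\hat G$ belong to $(\hat B,(r_i^2))$. Put $\omega=\omega_n$ for the original scheme and $\omega=1/n$ for the sign scheme. Since $m$ is Lipschitz in the first case, $\omega=O(n^{-c})$. The symbol $\mathscr A$ denotes any sum $\sum\ell_i(\varepsilon_i)$ with $E\ell_i=0$ and $\|\ell_i\|_p\prec1/n$ for all $p$.

**LEMMA 5.** *On the hypothesis, for each $s\ge2$,*

$$\hat F_s-F_s(\sigma^2)=\mathscr A+1\{s=2\}\sum_{i\ne j}b_{ij}^2\xi_i\xi_j+O_\prec(\omega),$$

$$\sum\hat b_{ii}r_i^2=\sum b_{ii}r_i^2+\mathscr A+O_\prec(1/n).$$

PROOF. In both schemes $r_i=\bar r_i+O_\prec(1/n)$, where $\bar r=\varepsilon+e$ and $e=-R\varepsilon+\psi$. For the sign scheme $R=H$ and $\psi=0$, by (7.4). For the original scheme $R_{ij}=W_j(X_i)$. There we may set $\psi_i=0$ for $i\notin\mathscr I$, since such an index affects neither $T^*$ nor any $B_\theta$-form. In both cases $R$ has entries $O(\omega)$ and bounded absolute row and column sums, and $e_i\prec\omega^{1/2}$.

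Let $v_i\prec1$ and $P_a=B^\circ(\operatorname{diag}v\,B^\circ)^{a-1}$. Then $P_a$ has entries $\prec\nu D^{-(a-1)/2}$ and absolute row sums $\prec D^{-a/2}$, and $P_1$ has zero diagonal. Moreover

$$\partial_iF_s=s(P_s)_{ii},\qquad \partial_i\partial_jF_s=s\sum_{a=1}^{s-1}(P_a)_{ij}(P_{s-a})_{ji}.$$

It follows that

$$\partial_iF_s\prec\frac1n,\qquad \sum_j|\partial_i\partial_jF_s|\prec\frac1n,\qquad \partial_i^2F_s\prec\frac1{n^2},\qquad \sum_{i,j}(\partial_i\partial_jF_s)^2\prec\frac1{n^2}\ \ (s\ge3).\tag{7.15}$$

Up to powers of $\max|v_i|$, these bounds hold for the nonrandom majorants built from $(|b_{ij}|)$. In particular we may replace $r$ by $\bar r$, at a cost $O_\prec(1/n)$.

Consider $U(\varepsilon)=F_s(\bar r^2)$, where squares are taken coordinatewise, and put $\bar M=I-R$. Its first derivatives are $2\sum_i\partial_iF_s\,\bar r_i\bar M_{ij}\prec1/n$. So its Hájek projection is of the form $\mathscr A$. For $j\ne l$ the mixed derivative is

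$$2\sum_i\partial_iF_s\,\bar M_{ij}\bar M_{il}+4\sum_{i,i'}\partial_i\partial_{i'}F_s\,\bar r_i\bar r_{i'}\bar M_{ij}\bar M_{i'l}.$$

The terms that contain a factor from $R$ are majorized by a matrix with entries $\prec\omega/n$ and row sums $\prec1/n$. Their sum of squares is $\prec\omega/n\le\omega^2$.

There remains $4\partial_j\partial_lF_s\,\bar r_j\bar r_l$. For $s\ge3$ it is controlled by (7.15). For $s=2$ it equals $8b_{jl}^2\bar r_j\bar r_l$. This differs from the mixed derivative of $\sum b_{ij}^2\xi_i\xi_j$ by $O_\prec(b_{jl}^2\omega^{1/2})$, with sum of squares $\prec\nu^2\omega\le\omega^2$. All these bounds persist when $\varepsilon_j$ and $\varepsilon_l$ move along segments to independent copies. The second part of Lemma 1 now gives

$$U-EU=\mathscr A+1\{s=2\}\sum_{i\ne j}b_{ij}^2\xi_i\xi_j+O_\prec(\omega).$$

For the mean, (7.15) gives

$$U=F_s(\varepsilon^2)+2\sum_i\partial_iF_s(\varepsilon^2)\,\varepsilon_ie_i+O_\prec(\omega).$$

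Setting $\varepsilon_i=0$ in $\partial_iF_s(\varepsilon^2)e_i$ changes it by $O_\prec(\omega/n)$, and then the $i$th summand has mean zero. Replacing the $\varepsilon_i^2$ by $\sigma_i^2$ one at a time shows that $EF_s(\varepsilon^2)-F_s(\sigma^2)\prec n\cdot n^{-2}$. Thus $EU=F_s(\sigma^2)+O_\prec(\omega)$.

It remains to pass from $B$ to $\hat B$. Entrywise, $\hat B=B+\sum_l(\hat\theta-\theta_0)_lB_l+O_\prec(n^{-2})$, where the derivatives $B_l$ are in $\mathscr B$ and have entries $O(1/n)$. Therefore

$$\hat F_s=U+\sum_l(\hat\theta-\theta_0)_lU_l+O_\prec(1/n),\qquad U_l=s\operatorname{tr}\big[B_l^\circ\operatorname{diag}\bar r^2\,(B^\circ\operatorname{diag}\bar r^2)^{s-1}\big].$$

As in (7.15), $U_l\prec1$ and $\partial U_l/\partial\varepsilon_j\prec1/n$. So $U_l=EU_l+O_\prec(n^{-1/2})$. By (7.3), the sum over $l$ is $\mathscr A+O_\prec(1/n)$. The same argument with $U_l=\sum_i(B_l)_{ii}\bar r_i^2$ proves the second statement. $\square$

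**LEMMA 6.** *Let $x_\alpha=G^{-1}(1-\alpha)$. On the hypothesis, for both schemes and uniformly in $x$,*

$$P^*\Big(T^*-\sum\hat b_{ii}r_i^2\le x\Big)=\hat G(x)+O_\prec(\omega+\tau_n),\tag{7.16}$$

$$\hat t_\alpha=\sum b_{ii}r_i^2+x_\alpha+\mathscr A+z\sum_{i\ne j}b_{ij}^2\xi_i\xi_j+O_\prec(\omega+\tau_n).\tag{7.17}$$

PROOF. By a diagonal argument, there are $\eta_n\to0$ and events of overwhelming probability on which $\max|r_i|\le n^{\eta_n}$, $\hat\theta\to\theta_0$ and $2\hat F_2\to1$. Along any sequence of samples from these events, $u_i=\zeta_ir_i$ is admissible under $P^*$. So Lemmas 2–4 apply uniformly on the events. By (7.5), $T^*-\sum\hat b_{ii}r_i^2=S^*+O_\prec(1/n)$, where

$$S^*=u^T\hat B^\circ u+n^{-1/2}\mathscr C(Z)+\sum\hat b_{ii}(u_i^2-r_i^2).$$

For the original scheme, Lemma 4 with $\lambda=\nu$ gives (7.16), since $\nu\le n\nu^2\le\omega_n$. For the sign scheme, the last sum and the third moments vanish. Lemma 4 with $\lambda=1/n$ gives (7.16) with remainder $O_\prec(\nu)$.

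To obtain $1/n$ under (C), we need an analogue of (7.8) for the lattice variables $\zeta_i\hat\varepsilon_i$. Take the set $J$ that was chosen for $u=\varepsilon$ and $\rho=1/2$. The product (7.10) becomes

$$\Pi=\prod_{i\notin J}|\cos(t\hat\varepsilon_i\hat R_i)|,\qquad \hat R_i=2\sum_{j\in J}\hat b_{ij}\hat\varepsilon_j(\zeta_j-\zeta_j').$$

Put $R_i=2\sum_{j\in J}b_{ij}\varepsilon_j(\zeta_j-\zeta_j')$. The variables $\varepsilon_j(\zeta_j-\zeta_j')$ are independent and centered, with variances $2\sigma_j^2$. So (7.13) and (7.14) hold under the joint law of the errors and the signs.

We have $\hat\varepsilon_j-\varepsilon_j\prec n^{-1/2}$ and $\hat b_{ij}-b_{ij}\prec n^{-3/2}$. By (7.2), applied given the data, $\hat R_i-R_i\prec1/n$. Hence $\hat\varepsilon_i\hat R_i-\varepsilon_iR_i\prec1/n$, and by (7.11)

$$-\log\Pi\ge\tfrac14\sum_{i\notin J}\sin^2(t\varepsilon_iR_i)-O_\prec(t^2/n).$$

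Given the signs and $(\varepsilon_j)_{j\in J}$, the summands are independent and lie in $[0,1]$. Their means are at least $\frac12(1-|\phi_i(2tR_i)|)\ge c\min(t^2R_i^2,1)$. By (7.14) and Chernoff's bound, the sum exceeds $cn^{1-\eta}$ w.o.p. for $n^{1/2}\le|t|\le n^{1-\eta}$. In this range $t^2/n\le n^{1-2\eta}$.

So $E\Pi$ is negligible, uniformly in $t$. By Fubini's theorem and Markov's inequality, for every $q$ the integral of $|E^*e^{\mathrm itS^*}|$ over this range is at most $n^{-q}$ w.o.p. This is all that Esseen's inequality requires, and (7.16) follows.

By Lemma 5, $\Xi_s=\hat F_s-F_s(\sigma^2)\prec n^{-1/2}+\omega$, so $\Xi_s^2\prec\omega$. Insert Lemma 3(b) in (7.16). By Lemma 3(a), $x_\alpha=z+O_\prec(D^{-1/2})$ and $G'(x_\alpha)\ge c$. Taylor expansion at $x_\alpha$ and monotonicity of the bootstrap distribution function give

$$\hat t_\alpha-\sum\hat b_{ii}r_i^2=x_\alpha-\sum_{s=2}^{s_1}\frac{(-2)^s}{2s}\,\frac{G^{(s)}(x_\alpha)}{G'(x_\alpha)}\,\Xi_s+O_\prec(\omega+\tau_n).$$

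The coefficient of $\Xi_2$ is $z+O_\prec(D^{-1/2})$, and $\sum b_{ij}^2\xi_i\xi_j\prec\nu$. Since $\nu D^{-1/2}=1/n$, Lemma 5 yields (7.17). $\square$

PROOF OF PROPOSITION 1. We first evaluate the diagonal term. For the original scheme, $\sum b_{ii}(r_i^2-\varepsilon_i^2)$ is a polynomial of degree two in $\varepsilon$ with mean $\delta_n$. Its quadratic part has Frobenius norm $O(\nu\|R\|_F)=O(D/n)$. Its linear part has length $O(\nu(n\omega_n)^{1/2})=O(\omega_n)$. By (7.2),

$$\sum b_{ii}(\tilde\varepsilon_i^2-\varepsilon_i^2)=\delta_n+O_\prec(\omega_n),\qquad \delta_n=O(D^{1/2}\omega_n).\tag{7.18}$$

For the sign scheme, insert (7.4). The cross term $2n^{-1}\sum b_{ii}(M\varepsilon)_i\mathscr Q_i(Z)$, the remainder and $\sum N_{ii}\xi_i$ are all $\prec\nu n^{-1/2}\le1/n$. Hence

$$\sum b_{ii}(\hat\varepsilon_i^2-\varepsilon_i^2)=\beta_n+\varepsilon^TN^\circ\varepsilon+O_\prec(1/n)\prec\nu.\tag{7.19}$$

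By (7.5) and Lemma 4 with $\lambda=\nu$,

$$P(T_n\le x)=G\Big(x-\sum b_{ii}\sigma_i^2\Big)+O_\prec(D/n).$$

Also $\sum b_{ii}\xi_i\prec(D/n)^{1/2}$, $\mathscr A\prec n^{-1/2}$ and $\hat G-G\prec n^{-1/2}+\omega$. Both claims now follow from (7.16), Lemma 5, (7.18) and (7.19). $\square$

PROOF OF PROPOSITION 2. Put $\Delta=(\Delta_n(X_i))_i$. The deviation from $m_{\theta_0}$ at the design points is $\nu^{1/2}\Delta$. Orthogonality gives $n^{-1}\sum(wg\Delta_n)(X_i)\prec n^{-1/2}$ over the design. The first step in the proof of Lemma 2 therefore gives

$$c|\hat\theta-\theta_0|\le O_\prec(n^{-1/2})+C\nu^{1/2}|\hat\theta-\theta_0|,$$

so $\hat\theta-\theta_0\prec n^{-1/2}$. Thus $\hat\varepsilon_i=\varepsilon_i+\nu^{1/2}\Delta_i-g(X_i)^T(\hat\theta-\theta_0)+O_\prec(1/n)$. By (7.2) and $\|A\|=O(D^{-1/2})$,

$$T_n=\varepsilon^TA\varepsilon+\nu\Delta^TA\Delta+O_\prec(D^{-1/4}),\qquad \nu\Delta^TA\Delta=\int(\mathscr K_{h,n}\Delta_n)^2\pi,$$

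$$\sum\hat b_{ii}\hat\varepsilon_i^2=\sum a_{ii}\varepsilon_i^2+O_\prec\big(D^{-1/2}+(D/n)^{1/2}\big).$$

Moreover $\hat V=1+O_\prec(\nu^{1/2})$. Lemmas 2–4, applied given the data, show that $\hat t^S_\alpha=\sum a_{ii}\varepsilon_i^2+z+o_p(1)$. By Lemmas 3 and 4, $\varepsilon^TA^\circ\varepsilon$ is asymptotically standard normal. The claim follows. $\square$

PROOF OF THEOREM 1. By (7.5), (7.17) and (7.18),

$$T_n-\hat t^W_\alpha=S-x_\alpha-\delta_n+O_\prec(\omega_n),$$

where

$$S=Q(\varepsilon)+n^{-1/2}\mathscr C(Z)-\mathscr A-z\sum_{i\ne j}b_{ij}^2\xi_i\xi_j.\tag{7.20}$$

Lemma 4 applies with $\lambda=1/n$. It shows that the level is $1-G(x_\alpha+\delta_n)+O_\prec(\omega_n)$. By Lemma 3(a),

$$G(x_\alpha+\delta_n)-G(x_\alpha)=\Phi(z+\delta_n)-\Phi(z)+O_\prec(|\delta_n|D^{-1/2}).$$

The last term is $O_\prec(\omega_n)$ by (7.18), and $G(x_\alpha)=\Phi(z)$. $\square$

PROOF OF THEOREM 2. By (7.5), (7.17) and (7.19),

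$$T_n-\hat t^S_\alpha=\tilde S-x_\alpha-\beta_n+O_\prec(\tau_n),\tag{7.21}$$

where $\tilde S$ is (7.20) with $Q$ formed from $\tilde B=B-N\in\mathscr B$.

The entries of $N$ are $O(\nu/n)$. The absolute entries of a product of one or more matrices from $\mathscr B$ sum to $O(nD^{-1/2})$. Hence $\tilde F_s(\sigma^2)-F_s(\sigma^2)=O(1/n)$ for each $s\ge2$, and $\tilde G=G+O_\prec(1/n)$ by Lemma 3(b).

In Lemma 4 we have $\lambda=1/n$, $c_{ij}=-zb_{ij}^2$, $\kappa=\kappa_n+O(1/n)$ and $\chi=-z\kappa_n/2+O(1/n)$. In terms that carry a factor $O(\nu)$, the derivatives of $G$ and $\tilde G$ may be replaced by those of $\Phi$, and $x_\alpha$ by $z$. The cost is $O_\prec(\nu D^{-1/2}+\nu^2)=O_\prec(1/n)$. So, for nonrandom $a=O(\nu)$,

$$P(\tilde S>x_\alpha+a)=\alpha-\varphi(z)\Big\{a-\frac{\kappa_n}6(z^2-1)+\frac{\kappa_n}2z^2\Big\}+O_\prec(\tau_n).\tag{7.22}$$

The expression in braces equals $a+(2z^2+1)\kappa_n/6$. Take $a=\beta_n$ and use (7.21). $\square$

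PROOF OF THEOREM 3. We have $\sum|b_{ij}|^3+\sum|N_{ii}|=O(\nu)$. Also $\hat\varepsilon_i-\varepsilon_i\prec n^{-1/2}$, $\hat b_{ij}-b_{ij}\prec n^{-3/2}$ and $\hat N_{ii}-N_{ii}\prec\nu n^{-3/2}$. So replacing the estimates by $\varepsilon$, $B$ and $N$ changes $\hat\kappa$ and $\hat\beta$ by $O_\prec(\nu n^{-1/2})$.

The resulting sums have means $\kappa_n$ and $\beta_n$. A single error changes them by $O_\prec(\nu/n)$, so by Lemma 1 their fluctuations are $\prec\nu n^{-1/2}$. By Lemma 5, $\hat V=1+O_\prec(n^{-1/2})$. Since $\nu n^{-1/2}\le1/n$,

$$\hat t^C_\alpha=\hat t^S_\alpha-\beta_n-(2z^2+1)\kappa_n/6+O_\prec(1/n).$$

Now use (7.21), and (7.22) with $a=-(2z^2+1)\kappa_n/6$. Integration over the design gives the unconditional statement. Under the alternatives of Proposition 2 the correction is $O_\prec(\nu)$, so it does not affect the proof of that proposition. $\square$

PROOF OF THE COROLLARY. Let $L$ be Lipschitz with compact support, and let $v$ be continuous. Outside a boundary strip of width $Ch$, the averages $(nh^d)^{-1}\sum_jL((x-X_j)/h)v(X_j)$ converge uniformly in probability to $v(x)f(x)\int L$. Therefore, uniformly for $X_i$ outside such a strip,

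$$a_{ij}=\nu\big\{K^{(2)}((X_i-X_j)/h)\,\pi(X_i)f^{-2}(X_i)+o_p(1)\big\},$$

and $a_{ij}=0$ unless $|X_i-X_j|\le Ch$. The strip contains a fraction $O_p(h)$ of the design, and $b_{ij}-a_{ij}=O(\nu/D)$. Neither affects the leading terms. Summation gives $V_n\to_pV$ and $\kappa_n/\nu\to_p\kappa$. From

$$\beta_n=\sum_ib_{ii}\Big(\sum_jH_{ij}^2\sigma_j^2-2H_{ii}\sigma_i^2\Big)$$

and the law of large numbers we get $\beta_n/\nu\to_p\beta$. These quantities are bounded on $\mathscr X_n$, and $n^{\eta-1}=o(\nu)$ for small $\eta$. Integrating Theorem 2 over the design gives (a).

For (b), note that

$$E_X\tilde\varepsilon_i^2-\sigma_i^2=\sum_jW_j(X_i)^2\sigma_j^2-2W_i(X_i)\sigma_i^2+\psi_i^2 .$$

If $m$ is constant, then $\psi_i=0$. Otherwise all points indexed by $\mathscr I$ stay away from the boundary. Taylor expansion and Bernstein's inequality then give $\psi_i=-h^2\bar\psi(X_i)+o(h^2)$, uniformly on $\mathscr I$ and w.o.p.

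Since $(nh^d)^{-1}=h^4h_0^{-(d+4)}$, we obtain $\omega_n=O(h^4)$ w.o.p. Also $h^{d/2-4}\delta_n$ is bounded w.o.p. and converges in probability to $\delta$. For small $\eta$, the remainder in Theorem 1 is $o(\min(1,h^{4-d/2}))$. Integration over the design gives the three cases. $\square$

## REFERENCES

BENTKUS, V. and GÖTZE, F. (1996). Optimal rates of convergence in the CLT for quadratic forms. *Ann. Probab.* **24** 466–490.

BURKHOLDER, D. L. (1973). Distribution function inequalities for martingales. *Ann. Probab.* **1** 19–42.

CATTANEO, M. D., FARRELL, M. H., JANSSON, M. and MASINI, R. (2023). Higher-order refinements of small bandwidth asymptotics for density-weighted average derivative estimators. arXiv:2301.00277.

CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Probab.* **34** 2061–2076.

DAVIDSON, R. and FLACHAIRE, E. (2008). The wild bootstrap, tamed at last. *J. Econometrics* **146** 162–169.

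EFRON, B. and STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9** 586–596.

ERDŐS, L., KNOWLES, A. and YAU, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Ann. Henri Poincaré* **14** 1837–1926.

FAN, Y. and LINTON, O. (2003). Some higher-order theory for a consistent non-parametric model specification test. *J. Statist. Plann. Inference* **109** 125–154.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

GAO, J. and GIJBELS, I. (2008). Bandwidth selection in nonparametric kernel testing. *J. Amer. Statist. Assoc.* **103** 1584–1594.

GÖTZE, F. (1979). Asymptotic expansions for bivariate von Mises functionals. *Z. Wahrsch. Verw. Gebiete* **50** 333–355.

HALL, P. (1992). *The Bootstrap and Edgeworth Expansion.* Springer, New York.

HÄRDLE, W. and MAMMEN, E. (1993). Comparing nonparametric versus parametric regression fits. *Ann. Statist.* **21** 1926–1947.

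IMAI, S. and KOIKE, Y. (2025). Gaussian approximation for high-dimensional $U$-statistics with size-dependent kernels. arXiv:2504.10866.

LI, Q. and WANG, S. (1998). A simple consistent bootstrap test for a parametric regression function. *J. Econometrics* **87** 145–165.

LIU, R. (1988). Bootstrap procedures under some non-i.i.d. models. *Ann. Statist.* **16** 1696–1708.

MOLNÁR, M. and MADARI, Z. (2026). The size of permutation-calibrated specification tests under heteroscedasticity, and a sign-flip remedy. arXiv:2612.29139.

TAN, F. and ZHU, L. (2019). Integrated conditional moment test and beyond: When the number of covariates is divergent. arXiv:1905.08011.

WU, C. F. J. (1986). Jackknife, bootstrap and other resampling methods in regression analysis (with discussion). *Ann. Statist.* **14** 1261–1350.

ZHENG, J. X. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics* **75** 263–289.
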